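\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Short Proofs for the Price of Anarchy in Two Hypergraphical Games of Mis-Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of Smorodinsky and Smorodinsky on the price of anarchy in hypergraphical clustering games of mis-coordination. By following the cases of equality we also find the exact price of anarchy for conflict-free seeking agents on $r$-uniform hypergraphs with $k$ colors, for all $r,k\ge 2$, which their paper left open.
\end{abstract}

\section{Introduction}

An agent who belongs to several groups must often make one choice that serves in all of them, and may do best by choosing differently from the other members. A transmitter, for instance, uses the same frequency for all the receivers it reaches, and at each receiver it competes with a different set of transmitters. Smorodinsky and Smorodinsky \cite{SS} model such situations by {\em hypergraphical clustering games of mis-coordination}. The agents are the vertices of a hypergraph, the groups are its hyperedges, and every agent picks one of $k$ colors. They study two rules of payment:
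\begin{itemize}
\item A {\em non-monochromatic seeking} agent is paid by each of its hyperedges that contains at least two colors.
\item A {\em conflict-free seeking} agent is paid by each of its hyperedges in which nobody else has its color.
\end{itemize}

The main results of \cite{SS} are two theorems on the price of anarchy (PoA), one for each rule. We prove both in full. As in \cite{SS}, the upper bounds come from adding up the equilibrium conditions. The proofs are simpler in three respects:
\begin{itemize}
\item For the first rule, the upper bound in \cite{SS} sorts the vertex--hyperedge incidences into four classes, proves three relations among them and maximizes a quotient. We use a single observation: a non-monochromatic hyperedge with at least three vertices can be spoiled by at most one unilateral change of color.
\item The matching example in \cite{SS} is built in two stages, by linking $r$ copies of an auxiliary $r$-uniform hypergraph. Ours consists of one monochromatic hyperedge and the hyperedges that keep its vertices from moving. It has fewer hyperedges by a factor of $k(r-1)$, and no $r$-uniform example has fewer still.
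\item For the second rule, \cite{SS} tracks lost, gained and maintained payments with three families of indicators, and passes through a bound on the number of vertices with a repeated color. We count only the colors that are {\em missing} from hyperedges. Equilibrium bounds their number from above, and the pigeonhole principle bounds it from below.
\end{itemize}
For the lower bounds that \cite{SS} states for the second rule we keep the two examples given there, one of which is credited to Ron Holzman.

On $r$-uniform hypergraphs with $2<r<2k$, the bounds of \cite{SS} for the second rule do not meet, and the authors ask for the gap to be closed. Our two inequalities show what an extremal hypergraph should look like, and we construct one. The upper bound of \cite{SS} turns out to be the true value for $2\le r\le 2k-2$, while for $r=2k-1$ the true value is smaller. This addition is not used in the proofs of the two original theorems.

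\subsection{Related literature}

The PoA is due to Koutsoupias and Papadimitriou \cite{KP}, and hypergraphical games to Papadimitriou and Roughgarden \cite{PR}. On graphs both rules give the Max $k$-Cut game, whose PoA is $\frac{k}{k-1}$ by an averaging argument; see Hoefer \cite{Hoefer} and Kun, Powers and Reyzin \cite{KPR}. Kliemann, Shirazi Sheykhdarabadi and Srivastav \cite{KSS} use weighted averages of deviations to treat concave payoffs on graphs. For the two games on hypergraphs we know of no proofs other than those of \cite{SS}, and of no later improvement of the bounds.

Two ideas below have antecedents elsewhere. The count in Section~\ref{sec:nm} is a coloring analogue of the classical analysis of local search for MAX SAT, in which a satisfied clause can be falsified by at most one flip; see Hansen and Jaumard \cite{HJ} and Khanna et al.\ \cite{KMSV}. The construction in Section~\ref{sec:exact} mixes two local configurations for which an inequality is tight and spreads them symmetrically over the players. Worst-case instances are built in this manner by Roughgarden \cite{Rough} for congestion games, and by Chandan, Paccagnan and Marden \cite{CPM} for resource allocation games.

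\subsection{Organization of the paper}
Section~\ref{sec:model} fixes the notation and Section~\ref{sec:results} states the theorems. Section~\ref{sec:nm} treats the first rule of payment and Section~\ref{sec:cf} the second. Section~\ref{sec:discussion} closes with some remarks and questions.

\section{Model}
\label{sec:model}

Throughout, $H=(V,\E)$ is a finite hypergraph with at least one hyperedge, and without weights or repeated hyperedges. Following \cite{SS}, we write $\HH_r$ for the family of {\em $r$-uniform} hypergraphs, whose hyperedges all have size $r$, and $\HH_{\ge r}$ for the family in which all sizes are at least $r$. A hypergraph is {\em $r$-partite} if $V$ splits into $r$ parts so that every hyperedge has exactly one vertex in each part.

Fix $k\ge2$. A {\em coloring} is a map $c:V\to[k]=\{1,\dots,k\}$, and $c(e)$ is the set of colors that appear in $e$. The utility $u_v(c)$ of a vertex $v$ is the number of hyperedges $e\ni v$ that pay $v$, where:
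\begin{enumerate}
\item for {\em non-monochromatic seeking} agents, $e$ pays $v$ if $|c(e)|>1$;
\item for {\em conflict-free seeking} agents, $e$ pays $v$ if $c(v)\notin c(e\setminus\{v\})$.
\end{enumerate}
The {\em social welfare} is $SW(c)=\sum_{v}u_v(c)$.

A {\em move} is a pair $(v,i)$ with $i\in[k]\setminus\{c(v)\}$. It recolors $v$ with $i$ and leaves the other vertices alone. Thus every vertex has $k-1$ moves. The coloring is a {\em (pure Nash) equilibrium} if no move raises the utility of the vertex that makes it. Let $O(H)$ be the largest welfare of a coloring and $NE(H)$ the smallest welfare of an equilibrium. For a family $\mathcal H$ of hypergraphs,
$$PoA(\mathcal H,k)=\sup_{H\in\mathcal H}\frac{O(H)}{NE(H)},$$
where a positive number divided by zero is read as $\infty$.

\section{Results}
\label{sec:results}

As noted in \cite{SS}, both games have a potential in the sense of Monderer and Shapley \cite{MS}. In the first it is the number of non-monochromatic hyperedges, and in the second it is $\sum_e|c(e)|$. In each case the potential differs from $u_v(c)$ by a term that does not depend on $c(v)$. A coloring that maximizes it is therefore an equilibrium, and $NE(H)$ is well defined.

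The next two theorems are Theorems 3.2 and 3.3 of \cite{SS}.

\begin{thm}
\label{thm:nm}
Let $r\ge3$ and $k\ge2$. For non-monochromatic seeking agents,
$$PoA(\HH_{\ge r},k)=1+\frac1{(k-1)r}.$$
\end{thm}

\begin{thm}
\label{thm:cf}
Let $r\ge1$ and $k\ge2$. Put $\beta=r$ if $k\ge r$, and $\beta=k-1$ if $k<r$. For conflict-free seeking agents:
\begin{enumerate}
\item If $r<2k$, then
$$\frac\beta r\Big(\frac k{k-1}\Big)^{r-1}\le PoA(\HH_r,k)\le\frac\beta r\cdot\frac{2k+r-2}{2k-r}.$$
\item If $r\ge2k$, then $PoA(\HH_r,k)=\infty$.
\end{enumerate}
\end{thm}

The two values of $\beta$ give the cases $k\ge r$ and $\frac r2<k<r$, which \cite{SS} lists separately. Our last theorem closes the gap in part 1.

\begin{thm}
\label{thm:exact}
Let $k\ge2$ and $2\le r<2k$, and let $\beta$ be as above. For conflict-free seeking agents,
$$PoA(\HH_r,k)=
\begin{cases}
\dfrac\beta r\cdot\dfrac{2k+r-2}{2k-r}&\text{if } r\le2k-2,\\[3mm]
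\dfrac{(k-1)(3k-2)}{2k-1}&\text{if } r=2k-1.
\end{cases}$$
\end{thm}

\section{Non-monochromatic seeking agents}
\label{sec:nm}

\begin{proof}[Proof of Theorem~\ref{thm:nm}]
{\bf Upper bound.} Let $c$ be an equilibrium of $H\in\HH_{\ge r}$. Let $N$ be the number of non-monochromatic hyperedges and let $M$ be the total size of the monochromatic ones. Then $SW(c)\ge rN$ and $O(H)\le\sum_e|e|=SW(c)+M$.

A monochromatic hyperedge $e$ is gained by each of the $(k-1)|e|$ moves of its vertices. A non-monochromatic hyperedge $e$ is lost by at most one move. Indeed, if $(v,i)$ makes $e$ monochromatic then, as $|e|\ge3$, the color $i$ is the only one repeated in $e$, and $v$ is the only vertex of $e$ without it. No move gains more hyperedges than it loses, so $(k-1)M\le N$. Hence
$$O(H)\le SW(c)+\frac N{k-1}\le\Big(1+\frac1{(k-1)r}\Big)SW(c).$$

{\bf Lower bound.} Take disjoint sets $A_1,\dots,A_k$, the first of size $r$ and the others of size $r-1$. The hyperedges are $A_1$ and the $(k-1)r$ sets
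$$A_i\cup\{v\}\qquad(v\in A_1,\ 2\le i\le k).$$
Color each $A_i$ with $i$, so that $A_1$ is the only monochromatic hyperedge. A vertex outside $A_1$ is already paid by all its hyperedges. A vertex $v\in A_1$ that moves to $i$ gains $A_1$ and loses $A_i\cup\{v\}$. So this is an equilibrium, with $(k-1)r$ paying hyperedges. On the other hand, since $r-1\ge2$, we can use two colors inside every $A_i$, and then all $(k-1)r+1$ hyperedges pay. Every paying hyperedge contributes $r$ to the welfare, so the ratio is $1+\frac1{(k-1)r}$.
\end{proof}

\section{Conflict-free seeking agents}
\label{sec:cf}

A hyperedge of size $r$ pays one vertex for each color that appears in it exactly once. The largest possible number of such colors is $\beta$: if $k\ge r$ all vertices can have different colors, and if $k<r$ some color must repeat while the other $k-1$ can appear once each. In an $r$-partite hypergraph this maximum is reached in all hyperedges together, by a coloring that is constant on each part. Thus for $H\in\HH_r$,
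\begin{equation}
\label{eq:opt}
O(H)\le\beta|\E|,\quad\text{with equality if $H$ is $r$-partite.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
{\bf Upper bound.} Let $c$ be an equilibrium of $H\in\HH_r$. Let $s(e)$ be the number of colors that appear exactly once in $e$, and $f(e)$ the number that are missing from $e$. Then $SW(c)=\sum_es(e)$. Put $F=\sum_ef(e)$.

After a move $(v,i)$, the vertex $v$ is paid by exactly those of its hyperedges from which $i$ was missing. Each hyperedge $e$ therefore pays the mover in $rf(e)$ moves, and the movers' new utilities, summed over all moves, come to $rF$. Their old utilities come to $(k-1)SW(c)$. As $c$ is an equilibrium,
\begin{equation}
\label{eq:nash}
rF\le(k-1)SW(c).
\end{equation}
In a hyperedge $e$, each of the other $k-s(e)-f(e)$ colors takes up at least two vertices. So $r\ge s(e)+2(k-s(e)-f(e))$, that is,
\begin{equation}
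\label{eq:pigeon}
2k-r\le s(e)+2f(e).
\end{equation}
Summing \eqref{eq:pigeon} over $\E$ and applying \eqref{eq:nash} gives
\begin{equation}
\label{eq:chain}
(2k-r)|\E|\le SW(c)+2F\le\frac{2k+r-2}{r}\,SW(c).
\end{equation}
For $r<2k$, this and \eqref{eq:opt} give the upper bound.

{\bf Lower bound} (Holzman's example \cite{SS}). Take $r$ parts of size $k$, with all $k^r$ transversals as hyperedges, and use every color once in each part. Whichever color a vertex picks, it is paid by $(k-1)^{r-1}$ hyperedges. So this is an equilibrium of welfare $rk(k-1)^{r-1}$, while $O(H)=\beta k^r$ by \eqref{eq:opt}.

{\bf Part 2} (as in \cite{SS}). Take a single hyperedge and use every color in it at least twice. Nobody is paid, and no move earns the mover anything. So $NE(H)=0$, while $O(H)=\beta>0$.
\end{proof}

Both theorems of \cite{SS} are now proved.

\subsection{The exact value}
\label{sec:exact}

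Equality holds in \eqref{eq:pigeon} whenever no color appears more than twice in $e$. We show that such hyperedges can be assembled into an equilibrium with equality in \eqref{eq:nash}, provided that $2\le r\le 2k-2$.

A {\em pattern} is a word $x\in[k]^r$. Define $s(x)$ and $f(x)$ as for a hyperedge, and put
$$g(x)=rf(x)-(k-1)s(x).$$

\begin{lem}
\label{lem:mix}
Let $r\ge2$, and let $x,y$ be patterns with $g(x)>0>g(y)$. Then some $r$-partite hypergraph has an equilibrium for which \eqref{eq:nash} is an equality and every hyperedge is colored as $x$ or as $y$, up to permutations of the positions and of the colors.
\end{lem}

\begin{proof}
List $|g(y)|$ copies of $x$ and $g(x)$ copies of $y$. Replace each entry by its $r!\,k!$ images under permutations of the positions and of the colors, keeping repetitions. Let $n$ be the length of the resulting list, and write it as $(w^t)_{t\in\Z_n}$. As a multiset it is invariant under these permutations, and $\sum_tg(w^t)=0$.

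Let $V=[r]\times[k]\times\Z_n$, where the vertex $(j,i,z)$ lies in part $j$ and has color $i$. For $t,z\in\Z_n$ take the hyperedge
$$e_{t,z}=\{(1,w^t_1,z+t),\ (2,w^t_2,z),\ \dots,\ (r,w^t_r,z)\}.$$
These hyperedges are distinct, since the first two vertices determine $z$ and $t$. The hyperedge $e_{t,z}$ is colored as $w^t$, so $rF-(k-1)SW(c)=n\sum_tg(w^t)=0$.

The vertex $(j,i,z)$ lies in exactly one hyperedge $e_{t,z'}$ for each $t$ with $w^t_j=i$, and in no others. Its utility $a$ is the number of these $t$ for which $i$ appears only once in $w^t$. Its utility $b$ after a move to $i'$ is the number of these $t$ for which $i'$ is missing from $w^t$. By the invariance of the list, $a$ and $b$ are the same for all moves. Summed over all moves they give $(k-1)SW(c)$ and $rF$ respectively, as in the derivation of \eqref{eq:nash}. These sums are equal, so $a=b$ and the coloring is an equilibrium.
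\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
{\bf The case $r\le2k-2$.} It is enough to find patterns with $g(x)>0>g(y)$ in which no color appears more than twice. The hypergraph of Lemma~\ref{lem:mix} then has equality throughout \eqref{eq:opt}--\eqref{eq:chain}, so it attains the upper bound of Theorem~\ref{thm:cf}.

Let $x$ use $\lfloor r/2\rfloor$ colors twice each and, if $r$ is odd, one more color once. For even $r$ we have $g(x)=r(k-\frac r2)>0$. For odd $r$ we have $3\le r\le2k-3$, and
$$g(x)=r\Big(k-\frac{r+1}2\Big)-(k-1)=\frac{(r-1)(2k-r-2)}2>0.$$
If $r\le k$, let $y$ use $r$ different colors, so that $g(y)=-r(r-1)<0$. If $r>k$, let $y$ use $r-k$ colors twice and the other $2k-r$ once, so that $g(y)=-(k-1)(2k-r)<0$.

{\bf The case $r=2k-1$.} Here $\beta=k-1$. In every hyperedge some color appears at most once, so $1\le s(e)+f(e)$. Using this in place of \eqref{eq:pigeon}, we get for every equilibrium
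\begin{equation}
\label{eq:odd}
|\E|\le SW(c)+F\le\Big(1+\frac{k-1}r\Big)SW(c)=\frac{3k-2}{2k-1}\,SW(c).
\end{equation}
With \eqref{eq:opt} this is the upper bound. Now let $x$ use one color three times, use $k-2$ colors twice, and miss the last. Let $y$ use $k-1$ colors twice and the last once. Both have $s+f=1$, and $g(x)=r>0>1-k=g(y)$. So the hypergraph of Lemma~\ref{lem:mix} has equality in \eqref{eq:opt} and throughout \eqref{eq:odd}.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

For conflict-free seeking agents with $k=r\ge2$, Theorem~\ref{thm:exact} gives $PoA(\HH_r,r)=3-\frac2r$. The limiting value, which \cite{SS} placed between $e$ and $3$, is therefore $3$. More generally, if $k\to\infty$ and $r/k\to\alpha$, the PoA tends to $\frac{2+\alpha}{2-\alpha}$ for $0<\alpha\le1$, and to $\frac{2+\alpha}{\alpha(2-\alpha)}$ for $1<\alpha<2$. In the smallest exceptional case, $k=2$ and $r=3$, the value is $\frac43$, so there it is the lower bound of \cite{SS} that is exact.

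For non-monochromatic seeking agents, the example of Section~\ref{sec:nm} has the fewest hyperedges of any $r$-uniform hypergraph that attains the PoA. Indeed, in such a hypergraph $O(H)/NE(H)$ is a quotient of two counts of hyperedges, and the fraction $\frac{(k-1)r+1}{(k-1)r}$ is in lowest terms.

We leave two questions about conflict-free seeking agents:
\begin{itemize}
\item The hypergraphs of Lemma~\ref{lem:mix} are very large. How few hyperedges suffice to attain the values in Theorem~\ref{thm:exact}?
\item The construction takes no account of geometry. Is the PoA smaller for uniform hypergraphs whose hyperedges are cut out by discs in the plane? Hypergraphs induced by discs are proposed for study in \cite{SS} because of their role in frequency assignment.
\end{itemize}

\end{document}
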